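# Distributed Sampling for Nonsmooth Convex Learning: Nearly Quadratic Communication via Multi-Step Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed Bayesian learning requires a network of nodes to sample from a log-concave density whose potential is the sum of their local losses. Minimizing such a sum in dimension $d$ is known to take $\tilde O(d^2)$ bits of communication, however nonsmooth or ill-conditioned it is. For sampling in the same generality, the best bound that we know of is $\tilde O(d^{3.5})$. In this paper, we give a sampler that sends $\tilde O(d^2)$ bits per edge in expectation. The Lipschitz constant, the regularization parameter, the number of nodes and the accuracy enter only through logarithms. The sampler adapts the multi-step approximation of Huang and Gong (2020): nodes take many local first-order steps, and only noisy aggregates over blocks of steps are released. We use all dyadic block lengths at once, and show that the cost of these aggregates does not depend on the size of the gradients.

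## 1 Introduction

When training data are spread over a network, each node holds one term of the empirical risk. Fitting a model means minimizing the sum of these terms. Bayesian inference and the exponential mechanism of differential privacy instead require a sample from the associated Gibbs density. Communication is a scarce resource in both tasks.

For minimization, Tsitsiklis and Luo (1987) show that a cutting-plane method needs $\tilde O(d^2)$ bits. Their bound assumes no smoothness and depends only logarithmically on the accuracy.

No comparable result has been available for sampling. Analyses of federated samplers typically assume smooth losses and depend polynomially on the condition number. One can avoid this dependence by running a centralized zeroth-order sampler on shared randomness and adding up the local losses at every query. The resulting bounds are compared below, up to logarithmic factors. Here $n$ is the number of nodes, $G$ is the Lipschitz constant of each loss, and $\mu$ is the regularization parameter.

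| Method | Task | Extra assumption | Bits per edge |
|---|---|---|---|
| Tsitsiklis and Luo (1987) | minimization | none | $d^2$ |
| Gopi et al. (2022) | sampling | none | $n^2G^2/\mu$ |
| Jia et al. (2021); Kook and Vempala (2025) | sampling | none | $d^{3.5}$ |
| Kook and Vempala (2026) | sampling | near-isotropic target | $d^{2.5}$ |
| This paper | sampling | none | $d^2$ |

We ask whether general log-concave sampling is possible within the communication budget of the cutting-plane method, and we show that it is.

Our starting point is the private ADMM algorithm of Huang and Gong (2020). Each of their nodes performs $l$ noisy linearized updates per iteration and shares only the average. The error due to nonsmoothness then decreases with the number of local steps, which need no communication. We carry this idea over to Hamiltonian Monte Carlo, where momentum takes the place of the dual variable.

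Our contributions are the following.

1. We construct a multi-step Hamiltonian sampler driven by noisy sums of gradients over dyadic blocks of steps. Its communication is governed by a Gaussian average of the potential.
2. We prove that $\tilde O(d^2)$ bits per edge suffice for arbitrary convex Lipschitz losses, with no warm start and no given preconditioner.
3. We obtain the same bound for uniform sampling from an intersection of convex sets, and for protocols without shared randomness.

Section 2 states the problem and the tools. Section 3 presents the algorithm and its communication analysis, and Section 4 gives the main results. Sections 5 and 6 cover related work and conclude. The remaining proofs are in the Appendix.

## 2 Problem Statement

We begin with the setting, then describe an ideal sampling process, and finally explain how Gaussian noise can be turned into savings in communication.

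### 2.1 Problem Setting

A connected network has $n$ nodes. Node $i$ holds a convex $G$-Lipschitz function $f_i:\mathbb R^d\to\mathbb R$. Given $\mu>0$ and $\epsilon\in(0,1/2)$, the nodes must produce a point whose law is within total variation (TV) distance $\epsilon$ of
$$\pi\propto e^{-F},\qquad F(x)=\sum_{i=1}^n f_i(x)+\frac{\mu}{2}\|x\|^2 .$$
Local computation is unrestricted. The nodes share a random string, an assumption that Corollary 10 removes. Put
$$\Gamma=100\,nd\,(1+G/\sqrt\mu)/\epsilon,\qquad L=\lceil C_0\log\Gamma\rceil .$$
After rescaling $x$, we may assume $\mu=1$.

Throughout, $\xi$ is a standard Gaussian vector. The constants $C$, and those inside $O(\cdot)$ and $\Omega(\cdot)$, are absolute and independent of $C_0$. A quantity is *polynomial* if it is at most $(\Gamma L)^C$, and *negligible* if it is at most $(\Gamma L)^Ce^{-L}$. We fix the absolute constant $C_0$ last. It is taken so large that all inequalities requiring large $L$ hold and the total negligible error is below $\epsilon/100$.

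**Definition 1 (Summation).** Each node holds a real number of magnitude at most $e^{L^3}$. After a *summation*, all nodes hold the same approximation of the total, with error at most $e^{-L^3}$.

To perform a summation, the nodes clip and round their numbers deterministically, add them up a spanning tree, and send the total back down. This costs $O(L^3)$ bits per edge, so it suffices to count summations.

For a smooth convex $U$ with $e^{-U}$ integrable, write $\pi_U\propto e^{-U}$. Let $C_P$ be the least constant such that $\operatorname{Var}\phi\le C_P\,\mathbb E\|\nabla\phi\|^2$ under $\pi_U$ for all smooth $\phi$. We use three standard facts.

- **(F1)** If $\nabla^2U\succeq\lambda \mathrm I$, then $C_P\le1/\lambda$ and $\mathrm{KL}(\nu\|\pi_U)\le\frac1{2\lambda}\mathbb E_\nu\|\nabla\log(\nu/\pi_U)\|^2$ (Bakry et al., 2014).
- **(F2)** We always have $C_P\le C\,\mathbb E_{\pi_U}\|x\|^2$ (Kannan et al., 1995; Bobkov, 1999).
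- **(F3)** Let $\mathcal L\phi=\Delta\phi-\langle\nabla U,\nabla\phi\rangle$. For $\phi\in C_c^\infty$, Bochner's identity gives $\mathbb E\|\nabla^2\phi\|_F^2\le\mathbb E(\mathcal L\phi)^2$ under $\pi_U$. These functions $\mathcal L\phi$ are dense in the mean-zero subspace of $L^2(\pi_U)$ (Cordero-Erausquin et al., 2004).

**Definition 2 (Admissible Potential).** Such a $U$ is *admissible* if $\mathbb E_{\pi_U}\|x\|^2$ is polynomial and $\nabla U=\sum_i\nabla U_i$, where node $i$ knows $U_i$ and, for a polynomial $\beta$,
$$\nabla^2U\preceq\beta \mathrm I,\qquad \|\nabla U_i(x)\|\le\beta(1+\|x\|).$$

For admissible $U$, integration by parts under $\pi_U$ gives $\mathbb E\langle\nabla U(x),x\rangle=d$ and $\mathbb E\|\nabla U\|^2\le\beta d$.

### 2.2 Ideal Sampling Process

Fix a polynomial horizon $T$. Put $J=3L+1$, $N=2^{J-1}=8^L$ and $\eta=T/N$. For $\ell=0,\dots,J-1$, cut $[0,T]$ into $2^\ell$ equal intervals, called the *blocks* of level $\ell$. The blocks form a binary tree whose $N$ leaves have length $\eta$. A block $I$ has level $\ell(I)$, length $|I|$, and its own independent standard Gaussian vector $\xi_I$.

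The ideal process has a position $X_s$ and one velocity $v^\ell_s$ for each level. At the start of block $I$, the velocity of level $\ell(I)$ is reset to $\xi_I$. At all other times,
$$\dot X_s=V_s:=\sum_{\ell=0}^{J-1}v_s^\ell,\qquad \dot v^\ell_s=-\nabla U(X_s). \tag{1}$$

The flow (1) preserves volume and the energy $U+\frac12\sum_\ell\|v^\ell\|^2$. Hence, if $X_0\sim\pi_U$, then at every time, including just before a reset, the position has law $\pi_U$ and the velocities are standard Gaussians independent of it and of each other. We call this the *stationary* process.

Let $\mathsf P$ be the Markov kernel that returns $X_0$ with probability $1/2$, and otherwise returns $X_t$ for a uniform $t\in[0,T]$.

**Lemma 3 (Mixing).** *If $U$ is admissible and $T\ge2\sqrt{C_P}$, then for every $\nu$,*
$$\chi^2(\nu\mathsf P\,\|\,\pi_U)\le\Big(1-\frac1{16(J+2)}\Big)\chi^2(\nu\,\|\,\pi_U).$$

*Proof.* See Section 7.1. ∎

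### 2.3 Communication Concern

A faithful discretization of (1) takes polynomially many steps, so we cannot afford even one bit per step. The next theorem lets us pay only for the squared means of a sequence of Gaussian vectors. This is the quantity that also governs privacy loss under composition of Gaussian mechanisms.

**Theorem 4 (Simulation of Gaussian Sequences).** *Let $z_1,\dots,z_M\in\mathbb R^d$, with $M\le e^{3L}$, have conditional laws $z_j\mid z_{<j}\sim\mathcal N(m_j,\mathrm I)$. Suppose that $m_j=\sum_i m_{j,i}$, where node $i$ can compute $m_{j,i}$ from $z_{<j}$ and $\|m_{j,i}\|\le e^L$. Then the nodes can generate a common sequence whose law is within TV distance $e^{-L}$ of this one. Except with probability $e^{-L}$, they use at most $L^{11}(1+Q)$ summations, where $Q=\sum_j\|m_j\|^2$ is evaluated on their output.*

*Proof.* Let $\theta=L^{-4}$. Write each $z_j$ as $R^{-1/2}$ times a sum of $R=\lceil e^{5L}\rceil$ conditionally independent vectors with law $\mathcal N(m_j/\sqrt R,\mathrm I)$. This leaves $Q$ unchanged. We may therefore assume $\|m_j\|^2\le\theta$, with a sequence of length at most $2e^{8L}$.

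We generate the sequence in segments. Fix the prefix already generated. Renumber the remaining indices from $1$, and pad them with zero-mean steps to length $2^h$, where $h=O(L)$. An *attempt* uses fresh shared standard Gaussian arrays $y,\zeta^0,\dots,\zeta^{L^2}$ of this length. Each node computes its shares $m_{j,i}$ along the proposal $y$.

*Choosing the segment.* For an interval $B$ of indices, let $q_B=\sum_{j\in B}\|m_j\|^2$. For dyadic $B$, let $\hat q_B$ be the value that $L^2$ summations would give for
$$L^{-2}\sum_{r=1}^{L^2}\Big(\sum_{j\in B}\langle m_j,\zeta_j^r\rangle\Big)^2 .$$
For every fixed $y$, chi-squared concentration and a union bound show that, with probability $1-e^{-\Omega(L^2)}$,
$$|\hat q_B-q_B|\le\tfrac1{10}\max\{q_B,\theta\}\quad\text{for all dyadic }B. \tag{2}$$

Let $\tau$ be the smallest right endpoint of a dyadic $B$ with $\hat q_B>\theta$, or $2^h$ if there is none. Given $\zeta^1,\dots,\zeta^{L^2}$, this is a stopping time for $y$. Put $q=q_{[1,\tau]}$. The interval $[1,\tau-1]$ is a union of at most $h$ dyadic intervals with $\hat q_B\le\theta$. So (2) implies
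$$q\le(2h+1)\theta,\qquad\text{and}\qquad q\ge\theta/2\ \text{ unless }\tau=2^h. \tag{3}$$

The nodes find $\tau$ by a left-to-right depth-first search. It descends into $B$ only if $\hat q_B>\theta/2$, and stops when it finishes an interval with $\hat q_B>\theta$. Under (2), no skipped interval contains one with $\hat q_B>\theta$. Every interval entered starts by time $\tau$ and has $q_B\ge0.4\theta$. By (3), there are $O(h)$ of these per level. The search thus uses $O(L^4)$ summations.

*Accepting the segment.* The nodes compute
$$S=\sum_{j\le\tau}\langle m_j,y_j\rangle,\qquad S'=\sum_{j\le\tau}\langle m_j,\zeta^0_j\rangle .$$
They accept $y_{\le\tau}$ with probability $\frac13e^S\cos S'$, clipped to $[0,1]$. Averaging $e^S\cos S'$ over $\zeta^0$ gives $e^{S-q/2}$. This is the likelihood ratio of the target sequence to the proposal, both stopped at $\tau$.

Under the proposal, $S$ is a stopped martingale with Gaussian increments and total conditional variance $q$. Under the target, the same is true of $S-q$. Hence the event $\{q\le(2h+1)\theta,\ |S|\le1\}$ has probability $1-e^{-\Omega(L^2)}$ under both laws. On this event, clipping occurs only if $|S'|>3/2$, which has probability $e^{-\Omega(L^3)}$. Rounding changes the acceptance probability by $O(e^{-L^3})$.

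The sub-probability law of accepted segments is therefore within $e^{-\Omega(L^2)}$ of one third of the stopped target law. With at most $L^2$ attempts, we obtain a segment with TV error $e^{-\Omega(L^2)}$.

Because $\tau$ is a stopping time, concatenating exact segments gives exactly the target law. There are at most $2e^{8L}$ segments, so all errors add up to at most $e^{-L}$. By (3), the number of segments is also at most $1+2Q/\theta$, and each costs $O(L^6)$ summations. ∎

## 3 Multi-Step Distributed Sampling

### 3.1 Main Idea

Near a steep wall of the potential, a single gradient can be enormous. Its integral over time is only a change in momentum, which stays moderate. It is therefore cheap to release a noisy sum of gradients over a block of steps.

One block length is not enough, because the position must react to a wall before a long block ends. We keep one velocity for each dyadic length. The Gaussian vector that resets a velocity then also serves as the noise for the gradient sum of the preceding block.

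Suppose that $\mathbb EU(\xi)-\min U=O(d)$. We will show that one unit of time then costs $\tilde O(d)$ bits. We will also find coordinates in which this condition holds and the target has radius $\tilde O(d)$. In those coordinates, annealing needs total time $\tilde O(d)$.

### 3.2 Our Approach

Number the leaves $1,\dots,N$, and write $k\in I$ if leaf $k$ lies in block $I$. For points $x_1,x_2,\dots$, define
$$\hat p_I=\eta\sum_{k\in I}\nabla U(x_k),\qquad 
m_I=\begin{cases}-\ell(I)\,\hat p_{I^-}&\text{if $I$ is a right child with left sibling }I^-,\\ 0&\text{otherwise.}\end{cases} \tag{4}$$

**Algorithm 1: One Multi-Step Trajectory** (input $x_0,U,T$)

1. With probability $1/2$, return $x_0$. Otherwise draw $t$ uniformly from $[0,T]$.
2. For $k=1,\dots,\lceil t/\eta\rceil$:
   - For each block $I$ whose first leaf is $k$, generate $z_I\sim\mathcal N(m_I,\mathrm I)$.
   - Set $x_k=x_{k-1}+\min\{\eta,\ t-(k-1)\eta\}\sum_{I\ni k}z_I$.
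3. Return the last point.

Each $m_I$ is a sum of local shares determined by the earlier $z$'s. The nodes project their shares onto the ball of radius $e^L$, and generate the whole sequence $(z_I)$ with Theorem 4.

Before sampling, node $i$ replaces $f_i$ by its convolution with $\mathcal N(0,\Gamma^{-4}\mathrm I)$. This changes $F$ by at most $nG\sqrt d/\Gamma^2$ everywhere, so it changes $\pi$ by less than $\epsilon/10$ in TV. From now on $F$ is smooth and $\mathrm I\preceq\nabla^2F\preceq\Gamma^3\mathrm I$.

**Lemma 5 (Choice of Coordinates).** *With $O(d^2L^6)$ summations and negligible failure probability, the nodes can find a vector $c$ and an invertible matrix $A$, both of polynomial norm, such that $U(x)=F(c+Ax)-\min F$ satisfies*
$$\nabla^2U\preceq12\Gamma^3\mathrm I,\quad \|\mathbb E\nabla U(\xi)\|\le1,\quad \mathbb EU(\xi)\le4d,\quad \mathbb E_{\pi_U}\|x\|^2\le CLd^2 .$$

*Proof.* See Section 7.2. ∎

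For this $U$, let $U_\lambda=U+\frac\lambda2\|x\|^2$ and $\pi_\lambda\propto e^{-U_\lambda}$. Put
$$D=dL,\qquad \rho(\lambda)=\max\big\{1,\min\{3\sqrt d,\ D\sqrt\lambda\}\big\}.$$

**Algorithm 2: Distributed Log-Concave Sampling**

1. Smooth the losses, and compute $c$ and $A$ by Lemma 5.
2. Set $\lambda=\Gamma^{12}$ and draw $x\sim\mathcal N(0,\mathrm I/\lambda)$.
3. While $\lambda>\epsilon/(10D^2)$:
   - Replace $\lambda$ by $\lambda\big/\big(1+\frac1{L\rho(\lambda)}\big)$.
   - Update $x$ by $32(J+2)L$ calls of Algorithm 1, with potential $U_\lambda$ and $T=2\min\{\lambda^{-1/2},D\}$.
4. Output $c+Ax$.

*Note 1:* The quadratic terms are assigned to node 1. Every $U_\lambda$ used above is then admissible.

*Note 2:* If Step 3 reaches $4d^2L^{20}/\epsilon$ summations, the nodes stop and output $0$.

### 3.3 Communication Analysis

For an admissible potential, define
$$W(U)=\inf_{\sigma>0}\frac{\mathbb EU(\sigma\xi)-\min U+d}{\sigma}.$$
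The next lemma is our central estimate. It involves no bound on individual gradients.

**Lemma 6 (Size of a Block Sum).** *In the stationary process, $p_I=\int_I\nabla U(X_s)\,ds$ satisfies $\mathbb E\|p_I\|^2\le2|I|\,W(U)$ for every block $I$.*

*Proof.* Just before the end of $I$, the velocity of level $\ell(I)$ equals $\xi_I-p_I$. By stationarity it is a standard Gaussian. Thus $\mathbb E\|\xi_I-p_I\|^2=\mathbb E\|\xi_I\|^2$, which gives
$$\mathbb E\|p_I\|^2=2\int_I\mathbb E\langle\xi_I,\nabla U(X_s)\rangle\,ds .$$
By convexity,
$$\sigma\langle\xi_I,\nabla U(X_s)\rangle\le U(\sigma\xi_I)-U(X_s)+\langle X_s,\nabla U(X_s)\rangle .$$
The right side has expectation at most $\mathbb EU(\sigma\xi)-\min U+d$, whatever the dependence between $\xi_I$ and $X_s$. ∎

The *skeleton* of an ideal trajectory stopped at time $t$ consists of $t$ and the points $X_{\min\{k\eta,t\}}$, $k\ge0$. Evaluating (4) on these points defines $Q=\sum_I\|m_I\|^2$, where the sum is over the blocks begun before time $t$.

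**Theorem 7 (Cost of One Trajectory).** *Let $U$ be admissible, $T$ polynomial, and $x_0\sim\pi_U$. The time and points produced by Algorithm 1 are within negligible TV distance of the ideal skeleton. Outside an event of negligible probability, the algorithm uses at most $L^{11}(1+Q)$ summations. For the ideal skeleton,*
$$\mathbb EQ\le4J^3\,T\,W(U)+1 .$$

*Proof.* We first ignore the projection of the shares and the error in Theorem 4, and write $z_I=\xi_I+m_I$.

*Algorithm 1 is an Euler scheme.* Fix a block $I\ni k$. The leaves of $I$ before $k$ are the disjoint union of the left siblings of those right children $I'$ with $k\in I'\subsetneq I$. Each $I'$ has exactly $\ell(I')$ strict ancestors. Hence
$$\sum_{I\ni k}z_I=\sum_{I\ni k}\Big(\xi_I-\eta\sum_{k'\in I,\ k'<k}\nabla U(x_{k'})\Big). \tag{5}$$
This is the total velocity in (1) at the start of leaf $k$, with integrals replaced by Riemann sums.

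*Discretization error.* Condition on $t$, on $x_0$, and on the vectors $\xi_I$ of all non-leaf blocks. Consider step $k$, of length $\eta'\le\eta$, and let $\xi$ be the vector of its leaf.

The ideal process starts this step with total velocity $u+\xi$, where $u$ is determined by the past. Its displacement is $\eta'\Psi(u+\xi)$, where $\Psi$ is obtained by solving $\ddot X=-J\nabla U(X)$. The variational equation of this ODE gives
$$\|\nabla\Psi-\mathrm I\|\le\delta:=J\beta\eta^2\le1/2,$$
so $\Psi$ is a diffeomorphism.

Given the same earlier points, the Euler displacement divided by $\eta'$ has law $\mathcal N(\hat u,\mathrm I)$, where $\hat u$ is read from (5). Put $r=\Psi(u+\xi)-\xi-\hat u$. By a change of variables and Gaussian integration by parts,
$$\mathrm{KL}\big(\Psi(u+\xi)\,\|\,\mathcal N(\hat u,\mathrm I)\big)=\mathbb E\big[\operatorname{tr}(\nabla\Psi-\mathrm I)-\log\det\nabla\Psi+\tfrac12\|r\|^2\big]\le3d\delta+\tfrac12\mathbb E\|r\|^2 .$$

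Stationarity gives $\mathbb E\|V_s\|^2=Jd$. Averaging over the past and using Minkowski's inequality,
$$\|\hat p_I-p_I\|_{L^2}\le|I|\beta\eta\sqrt{Jd},\qquad \|r\|_{L^2}\le J\eta\sqrt{\beta d}+JT\beta\eta\sqrt{Jd}. \tag{6}$$
So each step contributes at most a polynomial times $N^{-2}$.

Conditioning on the full ideal past, rather than only on its skeleton, can only increase the average divergence. By the chain rule, the KL divergence between the two sequences is at most a polynomial times $1/N$. Since $N\ge e^{2L}$, Pinsker's inequality makes their TV distance negligible.

*Implementation.* Every share has norm at most $JT\beta(1+\max_k\|x_k\|)$. Also, $\mathbb E\sup_s\|X_s\|\le\mathbb E\|X_0\|+T\sqrt{Jd}$ is polynomial. By Markov's inequality, the projection is active with negligible probability. There are fewer than $e^{3L}$ blocks, so Theorem 4 applies.

Finally, Lemma 6 gives $\sum_I\mathbb E\|p_I\|^2\le2JT\,W(U)$. Combining this with (6) and $Q\le J^2\sum_I\|\hat p_I\|^2$ proves the bound on $\mathbb EQ$. ∎

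## 4 Utility Analysis

### 4.1 Main Results

**Theorem 8 (Main Theorem).** *For any convex $G$-Lipschitz losses and any connected network, all nodes in Algorithm 2 output the same point, and its law is within TV distance $\epsilon$ of $\pi$. The expected number of bits sent over each edge is*
$$d^2\log^{O(1)}\Gamma,\qquad\text{where}\quad\Gamma=100\,nd\,(1+G/\sqrt\mu)/\epsilon .$$

*Proof.* See Section 7.3. ∎

**Corollary 9 (Intersection of Convex Sets).** *Let node $i$ hold a closed convex set $K_i$. Suppose that $K=\bigcap_iK_i$ lies in the ball of radius $R$ about the origin and contains a ball of radius $r$, whose center need not be known. Given $r$ and $R$, the uniform law on $K$ can be sampled to TV error $O(\epsilon)$ with $d^2\log^{O(1)}\big(ndR/(r\epsilon)\big)$ expected bits per edge.*

*Proof.* Take $f_i=G\operatorname{dist}(\cdot,K_i)$ with $G=d/(\epsilon r)$, and take $\mu=\epsilon/R^2$. The set $\{\sum_if_i\le s\}$ lies in the dilation of $K$ by $1+\epsilon s/d$ about the center of the inner ball. Its volume is therefore at most $e^{\epsilon s}\operatorname{vol}K$, so $\int e^{-F}\le\operatorname{vol}K/(1-\epsilon)$. Since $e^{-F}\ge e^{-\epsilon/2}$ on $K$, the law $\pi$ is within $O(\epsilon)$ of uniform. ∎

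**Corollary 10 (Private Randomness).** *If only node 1 must output the sample, the bound of Theorem 8 holds without shared randomness, with TV error $O(\epsilon)$.*

*Proof.* See Section 7.4. ∎

### 4.2 Discussion

Sampling is at least as hard as minimization. If $U$ is convex with minimizer $x_*$ and minimum $0$, then $U((x+x_*)/2)\le U(x)/2$. A change of variables gives
$$\mathbb E_{\pi_U}e^{U/2}\le2^d. \tag{7}$$
So a sample from the density proportional to $\exp(-CdF/\alpha)$ is $\alpha$-optimal with constant probability, and this rescaling affects only the logarithms. Any exponent below 2 in Theorem 8 would therefore also improve the bound of Tsitsiklis and Luo (1987). We do not prove an unconditional quadratic lower bound.

The theorem concerns total communication. Algorithm 2 may use $\tilde O(d^2)$ successive summations, its local computation is heavy, and we have not optimized the power of the logarithm. It makes no privacy claim about the transcript.

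## 5 Related Work

### 5.1 Distributed Optimization and Sampling

The separation of local steps from exchanges in Huang and Gong (2020) is related to the earlier communication sliding method of Lan et al. (2020). Vono et al. (2022) and Plassier et al. (2021) use ADMM-type splitting for sampling. Liang et al. (2026) reduce the number of rounds of federated Hamiltonian Monte Carlo. These works do not give a quadratic bit bound that is independent of conditioning.

### 5.2 Log-Concave Sampling

For potentials with Hessian between $\mathrm I$ and $2\mathrm I$, OpenAI (2026) obtains a subpolynomial number of gradient queries at constant accuracy. That result does not cover steep walls or ill-conditioning.

Our annealing is a version of Gaussian cooling (Cousins and Vempala, 2018). Lemma 3 adapts the use of Bochner's identity by Cao et al. (2023) and Eberle and Lörler (2024). Thermostats acting on several time scales appear in molecular dynamics (Ceriotti et al., 2009). Lemma 5 seeks an approximate stationary point of the Gaussian variational objective studied by Opper and Archambeau (2009).

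### 5.3 Aggregation and Compression

The dyadic decomposition in (5) is the binary tree mechanism of Dwork et al. (2010) and Chan et al. (2011). Theorem 4 follows the principle of compressing a protocol by rejection sampling on segments of small information content (Barak et al., 2010). Our version uses only sums across nodes. Rejection sampling of paths with unbiased weights is used by Beskos and Roberts (2005) and Chen et al. (2026).

## 6 Conclusion

We have shown that a network can sample from a general log-concave density with $\tilde O(d^2)$ bits per edge, matching the cutting-plane bound for minimization. The main step was to release noisy block sums of local gradients at every time scale, and to bound their cost using only stationarity and convexity. It remains open whether $\tilde O(d)$ rounds of $\tilde O(d)$-bit messages suffice.

## 7 Appendix

### 7.1 Proof of Lemma 3

We work with the stationary process and write $\|\cdot\|_2$ for the $L^2$ norm. Take $\phi\in C_c^\infty$, and put $\psi=\mathcal L\phi$ and $M_s=\langle v^0_s,\nabla\phi(X_s)\rangle$. The velocity $v^0$ is not reset after time $0$. So $M_s$ is continuous and piecewise differentiable, with
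$$\dot M_s=\psi(X_s)+\big[(v_s^0)^\top\nabla^2\phi(X_s)V_s-\Delta\phi(X_s)\big].$$
Given $X_s$, the bracket has mean zero and variance $(J+1)\|\nabla^2\phi(X_s)\|_F^2$. By (F3),
$$\mathbb E[\psi(X_s)\dot M_s]=\|\psi\|_2^2,\qquad\|\dot M_s\|_2^2\le(J+2)\|\psi\|_2^2 .$$

Next, $\|\nabla\phi\|_2^2=-\mathbb E[(\phi-\mathbb E\phi)\psi]$. Hence $\|M_T\|_2=\|\nabla\phi\|_2\le\sqrt{C_P}\,\|\psi\|_2$. Also $\mathbb E[\psi(X_0)M_0]=0$. Writing $\delta_s=\psi(X_s)-\psi(X_0)$, we obtain
$$T\|\psi\|_2^2=\mathbb E[\psi(X_0)M_T]+\int_0^T\mathbb E[\delta_s\dot M_s]\,ds\le\sqrt{C_P}\,\|\psi\|_2^2+\sqrt{J+2}\,\|\psi\|_2\int_0^T\|\delta_s\|_2\,ds .$$

Let $\mathsf K$ be the kernel that returns $X_t$ for uniform $t$. Since $T\ge2\sqrt{C_P}$, the Cauchy–Schwarz inequality gives
$$\langle\psi,(\mathrm I-\mathsf K)\psi\rangle=\frac1{2T}\int_0^T\|\delta_s\|_2^2\,ds\ge\frac{\|\psi\|_2^2}{8(J+2)} .$$
By (F3), this extends to every mean-zero $\psi$.

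Since $\mathsf P=(\mathrm I+\mathsf K)/2$ and $\mathsf K$ is a contraction,
$$\|\mathsf P\psi\|_2^2\le\|\psi\|_2^2-\tfrac12\langle\psi,(\mathrm I-\mathsf K)\psi\rangle .$$
The adjoint of $\mathsf P$ has the same norm on mean-zero functions. Applying it to $d\nu/d\pi_U-1$ proves the lemma. ∎

### 7.2 Proof of Lemma 5

For $0<b\le1$, a vector $c$ and an invertible matrix $A$, define
$$U(x)=b\big(F(c+Ax)-\min F\big),\qquad\Phi=\mathbb EU(\xi)-\log|\det A|,$$
and put $g=\mathbb E\nabla U(\xi)$ and $H=\mathbb E\nabla^2U(\xi)$. The vector $g$, or a product of $H$ with a known vector, costs $d$ summations.

Call $(c,A)$ *balanced* if $\|g\|\le1/L$ and $\frac14\mathrm I\preceq H\preceq3\mathrm I$. We will maintain the invariant
$$bA^\top A\preceq12\,\mathrm I,\qquad\text{which implies}\qquad\nabla^2U\preceq12\Gamma^3\mathrm I. \tag{8}$$

**Step 1: Balanced pairs suffice.** Fix $x\ne0$ and let $Y=\langle\nabla U(\xi),x\rangle$. By convexity and $U(0)\ge0$,
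$$Y\le U(x)+\big[U(0)-U(\xi)+\langle\nabla U(\xi),\xi\rangle\big].$$
The bracket is nonnegative. By Jensen's inequality and Gaussian integration by parts, its mean is at most $\operatorname{tr}H\le3d$. Therefore
$$\mathbb E|Y|=2\,\mathbb EY_+-\mathbb EY\le2U(x)+6d+\|x\|/L .$$

Let $\zeta=\langle\xi,Hx\rangle/\|Hx\|$. Then $\|x\|/4\le\|Hx\|=\mathbb E[Y\zeta]$.

By (8) and the Gaussian Poincaré inequality, $\|Y\|_{L^2}\le13\Gamma^3\|x\|$. So the event $|\zeta|>3\sqrt L$ contributes only a negligible multiple of $\|x\|$ to $\mathbb E[Y\zeta]$. Its complement contributes at most $3\sqrt L\,\mathbb E|Y|$. Rearranging gives
$$\|x\|\le48\sqrt L\,\big(U(x)+3d\big). \tag{9}$$

Applying (9) to the minimizer $x_*$, we get
$$\mathbb EU(\xi)\le\mathbb E\langle\nabla U(\xi),\xi-x_*\rangle\le3d+\|x_*\|/L\le4d. \tag{10}$$
Finally, (7) implies $\mathbb E_{\pi_U}U^2\le Cd^2$, so (9) gives $\mathbb E_{\pi_U}\|x\|^2\le CLd^2$. It thus suffices to find a balanced pair for $b=1$.

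**Step 2: Three descent moves.** Let $u$ be a unit vector. Put $\omega=u^\top Hu$, $\zeta=\langle u,\xi\rangle$ and $s=L^{-3}$. For $|t|\le s$, consider the shift $c\mapsto c+tAu$ and the stretch $A\mapsto A(\mathrm I+tuu^\top)$.

These moves replace $\xi$ by $\xi+twu$, with $w=1$ and $w=\zeta$ respectively. At $t=0$, the derivative of $\Phi$ is $\langle g,u\rangle$ for the shift and $\omega-1$ for the stretch. In both cases the second derivative is at most
$$\mathbb E\big[w^2\,u^\top\nabla^2U(\xi+twu)\,u\big]+2\le18L\omega+3 .$$
To see the last inequality, first consider $|\zeta|\le3\sqrt L$. There $w^2\le9L$, and the density of $\xi+twu$ at the corresponding points is at most twice the standard Gaussian density. By (8), the remaining event contributes at most 1.

By Taylor's theorem, each of the following moves lowers $\Phi$ by at least $L^{-4}/4$:

- **(a)** a stretch with $t=-s$, when $\omega\ge3/2$;
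- **(b)** a stretch with $t=s$, when $\omega\le1/2$;
- **(c)** a shift with $t=-s$, when $\omega\le3$ and $\langle g,u\rangle\ge1/(3L)$.

**Step 3: Finding a move.** Given a positive definite matrix and a random start, $O(L)$ power iterations reach a Rayleigh quotient of at least $0.95$ times the top eigenvalue, except with probability $e^{-L}$ (Kuczyński and Woźniakowski, 1992). The matrices below have spectra in $[1,13\Gamma^3]$. Iterates and rounding errors therefore grow by at most $e^{O(L^2)}$, and the precision of Definition 1 suffices.

The nodes perform three tests in order, and start over after any move.

1. Run the power method on $\mathrm I+H$. If the resulting $u$ has computed value $\omega\ge2$, make move (a). Otherwise $H\preceq3\mathrm I$.
2. Run it on $4\mathrm I-H$. If the computed $\omega$ is at most $0.45$, make move (b). Otherwise $H\succeq\frac14\mathrm I$.
3. Compute $g$. If its computed norm is at least $1/(2L)$, make move (c) in that direction. Otherwise the pair is balanced.

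One pass costs $O(dL)$ summations.

**Step 4: Counting moves.** Start from $b=b_0=2^{-\lceil2\log_2\Gamma\rceil}$, $c=0$ and $A=\mathrm I$. Then $\Phi\le1$, because $\mathbb EF(\xi)-\min F\le\Gamma^2$. Whenever the pair is balanced and $b<1$, double $b$.

The norm of $bA^\top A$ can increase only through move (b) or a doubling. Both occur only when $bA^\top A\preceq H\preceq3\mathrm I$, so (8) is preserved. In particular, $\Phi\ge-\frac d2\log(12/b_0)$ at all times.

By (10), each of the $O(L)$ doublings raises $\Phi$ by at most $4d$. The total decrease in $\Phi$ is thus $O(dL)$, and there are $O(dL^5)$ moves. The nodes stop if this count is exceeded, which can happen only after a failed power iteration.

By (8), $\|A\|$ is polynomial. Each move changes $c$ by at most $\|A\|$, so $\|c\|$ is polynomial too. ∎

### 7.3 Proof of Theorem 8

Condition on the success of Lemma 5.

**Step 1: Parameters of $\pi_\lambda$.** Convexity gives $U(0)\le4d$ and $\langle x,\nabla U(x)\rangle\ge-4d$. Since $\mathbb E_{\pi_\lambda}\langle x,\nabla U_\lambda\rangle=d$, we get $\lambda\,\mathbb E_{\pi_\lambda}\|x\|^2\le5d$. This second moment also decreases in $\lambda$. Together with (F1) and (F2), this gives
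$$\mathbb E_{\pi_\lambda}\|x\|^2\le\min\{5d/\lambda,\ D^2\},\qquad C_P(\pi_\lambda)\le\min\{1/\lambda,\ D^2\}. \tag{11}$$
So the horizon in Algorithm 2 satisfies the hypothesis of Lemma 3.

Convexity also gives $\mathbb EU(\sigma\xi)\le4d$ for $\sigma\le1$. Taking $\sigma=\min\{1,\lambda^{-1/2}\}$ yields $W(U_\lambda)\le6d\max\{1,\sqrt\lambda\}$. Checking the ranges $\lambda\ge1$, $D^{-2}\le\lambda<1$ and $\lambda<D^{-2}$ separately, we obtain
$$\rho(\lambda)\,T\,W(U_\lambda)\le12\,dD. \tag{12}$$

**Step 2: Endpoints.** Lemma 5 implies $\|\nabla U(x)\|\le1+12\Gamma^3(\sqrt d+\|x\|)$. For $\lambda=\Gamma^{12}$, (F1) then gives
$$\mathrm{KL}\big(\mathcal N(0,\mathrm I/\lambda)\,\|\,\pi_\lambda\big)\le4\Gamma^{-5}.$$
The initial TV error is thus below $\epsilon/100$. For the final value of $\lambda$,
$$\mathrm{TV}(\pi_\lambda,\pi_U)\le1-\mathbb E_{\pi_U}e^{-\lambda\|x\|^2/2}\le\lambda D^2/2\le\epsilon/20 .$$

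**Step 3: Consecutive targets.** Let $\lambda'$ follow $\lambda$ in the schedule, and put $\Delta=\lambda-\lambda'=\lambda'/(L\rho(\lambda))$. Let $\Lambda(t)=\log\int e^{-U_t}$. For $t\ge\lambda'$, (F1) and (11) give
$$\Lambda''(t)=\operatorname{Var}_{\pi_t}\big(\tfrac12\|x\|^2\big)\le\frac{\mathbb E_{\pi_t}\|x\|^2}{t}\le\frac{\rho(\lambda)^2}{\lambda'^2}.$$
The linear terms cancel in the Taylor expansion of the next expression, so
$$\log\mathbb E_{\pi_\lambda}(\pi_\lambda/\pi_{\lambda'})^L=\Lambda(\lambda+L\Delta)-\Lambda(\lambda)+L\big(\Lambda(\lambda-\Delta)-\Lambda(\lambda)\big)\le1 .$$
By Markov's inequality, $\pi_\lambda/\pi_{\lambda'}\le e$ except with $\pi_\lambda$-probability $e^{1-L}$. Hence $\pi_\lambda$ is within negligible TV distance of a law $\nu\le3\pi_{\lambda'}$.

**Step 4: Accuracy.** Consider the *reference run*, which starts from $\pi_{\Gamma^{12}}$ and uses ideal trajectories. The bound $\nu\le3\pi_{\lambda'}$ is preserved by $\mathsf P$. By Lemma 3, $32(J+2)L$ trajectories bring such a law within TV distance $e^{-L}$ of $\pi_{\lambda'}$.

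There are polynomially many stages. By induction, every reference trajectory starts within negligible distance of a law bounded by three times its target. Every stage also ends within negligible distance of its target.

For such starting laws, the errors and expectations in Theorem 7 grow by a factor of at most 3. Coupling the trajectories one after another, the whole actual run, without the stopping rule of Note 2, is within TV distance $\epsilon/50$ of the reference run.

**Step 5: Communication.** The parameter $\lambda$ is halved $O(L)$ times. Each halving takes $O(L\rho(\lambda))$ stages, and each stage has $O(L^2)$ trajectories. By (12), the bounds on $L^{11}(1+\mathbb EQ)$ from Theorem 7 add up to
$$O\big(L\cdot L\cdot L^2\cdot L^{11}\cdot L^3\cdot dD\big)=O(d^2L^{19}).$$

Let $B=d^2L^{20}$, and let $Z$ be the number of summations in Step 3 of Algorithm 2, truncated at $4B/\epsilon$. A TV error $\delta$ changes the mean of a count truncated in this way by at most $4B\delta/\epsilon$. Step 4 therefore gives $\mathbb EZ\le B$. By Markov's inequality, the stopping rule is triggered with probability at most $\epsilon/4$.

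The smoothing error, the coupling error, the final regularization error, the stopping probability and the failure probability of Lemma 5 total less than $\epsilon$. Adding the cost of Lemma 5 and multiplying by $O(L^3)$ bits per summation completes the proof. ∎

### 7.4 Proof of Corollary 10

We use the argument of Newman (1991). Under any of our targets, $\mathbb E\|x\|\le nG+\sqrt d$, so the ball of radius $\Gamma$ has mass at least $1-\epsilon/100$.

On this ball, convex $G$-Lipschitz functions modulo constants admit a uniform $(\epsilon/n)$-net of size $\exp(\Gamma^{O(d)})$, consisting of such functions. Each node replaces its loss by a nearby member of the net. This changes the target by $O(\epsilon)$.

Cover the ball by $\Gamma^{O(d)}$ cubes of side $\Gamma^{-3}$. Within each cube, $F$ varies by at most $\epsilon$. It therefore suffices to sample a cube with nearly the right probabilities and output a uniform point in it.

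Draw $\Gamma^{Cd}$ shared strings independently. Apply Hoeffding's inequality with a union bound over all input tuples from the net and all unions of cubes. This shows that there is a fixed list of strings for which a uniformly chosen entry reproduces all these output probabilities within $\epsilon$.

The cost is bounded by Note 2, so the list can also be chosen to preserve the bound on expected cost up to a constant factor. Node 1 picks an entry and broadcasts its index, using $O(dL)$ bits per edge. ∎
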